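\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ee}{\mathbf{e}}
\numberwithin{equation}{section}

\title[Cost and overshoot in a nonuniform framework]{Quadratic cost and overshoot in a nonuniform framework: sharp bounds for a fixed window in dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huerta, Monz\'on and Robledo used a Riccati feedback to stabilize nonuniformly completely controllable systems. They obtained the closed--loop nonuniformity $2\mu_0+3\mu_1+5\eta$, where $\mu_0,\mu_1$ are the nonuniformities of the gramian and $\eta$ is that of the plant. For a fixed controllability window and dimension at least three, we prove that the exact worst--case nonuniformity of this feedback is $\mu+\theta$, where $\mu=\mu_0+\mu_1$ and $\theta=\max\{\mu_1,\min\{\eta,\mu\}\}$, and we find its exact worst--case decay rate. In the same setting, if the quadratic cost may exceed the optimal one by a factor of order $e^{2\delta t}$, then the least nonuniformity that stabilizing feedbacks can guarantee is $\mu+\max\{\theta-\delta,0\}$, provided that the rate prescribed in the cost exceeds $\theta$. The lower bounds come from one explicit construction. We also show that nonuniform exponential stabilization can fail when the window tends to infinity, however slowly.
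\end{abstract}

\maketitle

\section{Introduction}
A stabilizing feedback is judged by the decay that it produces and by the overshoot that comes first. This work determines how large the overshoot must be when the feedback is designed from a quadratic cost. We consider nonautonomous linear control systems
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t)+B(t)u(t),\qquad t\geq0,
\end{equation}
where $A(t)\in M_{n\times n}(\R)$ and $B(t)\in M_{n\times p}(\R)$ are measurable and locally bounded. The \textit{plant} is the system $\dot x=A(t)x$, with transition matrix $\Phi_A(t,s)$. A \textit{gain} is a measurable, locally bounded function $F(t)\in M_{p\times n}(\R)$, which acts through $u=-F(t)x$.

We say that a gain \textit{has the bound} $(\varepsilon,\lambda)\in[0,+\infty)\times\R$ if, for some $M\geq1$,
\begin{equation}\label{bound}
\|\Phi_{A-BF}(t,s)\|\leq Me^{\varepsilon s}e^{-\lambda(t-s)}\quad\text{for all }t\geq s\geq0.
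\end{equation}
Here $\lambda$ is the \textit{decay rate}. The \textit{nonuniformity} $\varepsilon$ measures how the overshoot grows with the initial time.

Huerta, Monz\'on and Robledo \cite{HMR} introduced nonuniform complete controllability and derived \eqref{bound} from it by means of a Riccati equation with a shift $\LL>0$. Increasing $\LL$ improves their decay rate, but their nonuniformity stays equal to $2\mu_0+3\mu_1+5\eta$. We ask how much of this number comes from the estimates, how much from the design, and how much from the system.

\subsection{Novelty of this work}
Assume that the length of the controllability window does not depend on the initial time, and put
\begin{equation}\label{theta}
\mu=\mu_0+\mu_1,\qquad \nu=\min\{\eta,\mu\},\qquad \theta=\max\{\mu_1,\nu\}.
\end{equation}
Note that $0\leq\theta\leq\mu$.

The first result, Theorem \ref{T1}, states that the gain of \cite{HMR} has the bound $(\mu+\theta,\LL-\theta)$ and that, for $n\geq3$, neither number can be improved. The bound is valid with $\eta=+\infty$, that is, without a growth assumption on the plant. For a fixed window, this bears on the first two open problems of \cite[Sec.~5]{HMR}: it locates the threshold for $\LL$ when $n\geq3$, and it removes the growth hypothesis.

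The second result, Theorem \ref{T2}, shows that the term $\theta$ is the price of a small quadratic cost. If $0\leq\delta\leq\theta$ and the cost may exceed the optimum by a factor of order $e^{2\delta t}$, then the nonuniformity can be lowered to $\mu+\theta-\delta$. For $n\geq3$ it cannot in general be lowered further, and no stabilizing design can guarantee less than $\mu$.

Finally, Proposition \ref{window} shows that an assumption on the window is needed, both here and in \cite[Th.~2]{HMR}.

\subsection{Notations and basic settings}
We use the euclidean norm $|\cdot|$, the induced matrix norm $\|\cdot\|$ and the canonical basis $\ee_1,\dots,\ee_n$. Symmetric matrices are ordered as quadratic forms. Inputs are locally square integrable, and differential relations hold almost everywhere. The letters $c,C$ denote positive constants that may depend on the system, the gain and $\LL$, but not on times, states or the index $k$. The numbering of \cite{HMR} is that of its 2024 arXiv preprint.

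\subsection{Structure of the article}
Section 2 collects definitions and earlier results. Section 3 estimates the optimal cost and constructs an extremal system. Section 4 states and proves the main theorems, and Section 5 lists what remains open.

\section{Controllability and Riccati feedback: basic notions and previous results}

\subsection{Controllability and bounded growth}
The gramians of \eqref{sys} are
\[
W(s,t)=\int_s^t\Phi_A(s,r)B(r)B^T(r)\Phi_A^T(s,r)\,dr
\]
and $K(s,t)=\Phi_A(t,s)W(s,t)\Phi_A^T(t,s)$.

\begin{definition}[\cite{HMR}]\label{nucc}
The system \eqref{sys} is nonuniformly completely controllable (NUCC) if there are numbers $\mu_0,\mu_1\geq0$ and positive functions $\alpha_0,\alpha_1,\sigma_0$ such that, for all $t\geq0$ and $\tau\geq\sigma_0(t)$,
\begin{equation}\label{gram}
\alpha_0(\tau)e^{-2\mu_0t}I\leq W(t,t+\tau)\leq\alpha_1(\tau)e^{2\mu_1t}I,
\end{equation}
and $K(t,t+\tau)$ satisfies inequalities of the same form, with its own exponents and coefficients. We call $\sigma_0$ the window.
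\end{definition}

The plant has \textit{nonuniform bounded growth} with exponent $\eta\geq0$ if, for some $K_0,a>0$,
\begin{equation}\label{growth}
\|\Phi_A(t,s)\|\leq K_0e^{\eta s}e^{a|t-s|}\quad\text{for all }t,s\geq0.
\end{equation}
Under \eqref{growth}, the inequalities for $K$ follow directly from \eqref{gram}.

\subsection{Nonuniform stability and spectrum}
The system $\dot x=U(t)x$ has a \textit{nonuniform exponential dichotomy} if there are invariant projectors $\Pi(t)$ and constants $M\geq1$, $0\leq\varepsilon<\lambda$ such that
\[
\begin{array}{rcll}
\|\Phi_U(t,s)\Pi(s)\|&\leq& Me^{\varepsilon s-\lambda(t-s)}&\text{for }t\geq s\geq0,\\[2pt]
\|\Phi_U(t,s)[I-\Pi(s)]\|&\leq& Me^{\varepsilon s-\lambda(s-t)}&\text{for }s\geq t\geq0.
\end{array}
\]
If $\Pi=I$, it is \textit{nonuniformly exponentially stable}. The spectrum $\Sigma_{NU}(U)$ is the set of $\gamma\in\R$ for which $\dot x=[U(t)-\gamma I]x$ has no such dichotomy.

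\subsection{Feedback stabilization and quadratic cost}
Given $\LL>0$, define the optimal cost
\begin{equation}\label{cost}
V(s,\xi)=\inf_u\int_s^{+\infty}e^{2\LL(t-s)}\big(|x(t)|^2+|u(t)|^2\big)\,dt,
\end{equation}
where $x$ solves \eqref{sys} with $x(s)=\xi$. The exponential weight is the classical way to prescribe a degree of stability \cite{AM}. The associated Riccati equation is
\begin{equation}\label{ric}
\dot S+(A+\LL I)^TS+S(A+\LL I)-SBB^TS=-I.
\end{equation}
We will use the following result of Kalman, applied to the pair $(A+\LL I,B)$. See also \cite[Ch.~8]{Sontag} for the finite horizon theory with measurable coefficients.

\begin{proposition}[{\cite[Sec.~6]{Kalman}}]\label{kal}
Assume that for each $s\geq0$ there is $t>s$ with $W(s,t)>0$. Then the solutions of \eqref{ric} that vanish at time $T$ converge, as $T\to+\infty$, to a solution $S\geq0$ on $[0,+\infty)$, and $V(s,\xi)=\xi^TS(s)\xi$.
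\end{proposition}

From now on $S$ is this solution. The gain used in \cite{HMR} is
\[
F_\LL(t)=\tfrac12B^T(t)S(t).
\]
For a NUCC system satisfying \eqref{growth}, with positive exponents, \cite[Th.~2]{HMR} states that $F_\LL$ has the bound $(\theta_1+\theta_2,\LL-\theta_1)$, where
\begin{equation}\label{old}
\theta_1=\mu_1+4\eta,\qquad\theta_2=2\mu+\eta,\qquad\LL>2(\theta_2+2\theta_1).
\end{equation}
This extends the uniform theorem of Ikeda, Maeda and Kodama \cite{IMK}. The dual theory of observability and detectability is developed in \cite{H,HM1,HM2}. For bounded coefficients, the relation between finite cost and stabilizability is studied in \cite{AIW}. Another stabilizing gain for the uniform case, built from a weighted gramian, is due to Cheng \cite{Cheng}.

Unavoidable overshoot is well known for autonomous systems as the peaking phenomenon; see \cite{FG} for cheap quadratic control and \cite{SK} for high gain feedback. Recently, Quan and Wang \cite{QW} determined how the best prefactor of an autonomous system grows with the decay rate. In our problem the decay rate is fixed and the initial time grows. We know of no published lower bound for the constants \eqref{old}.

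\subsection{An example with an unbounded window}
Definition \ref{nucc} lets the window depend on $t$, whereas the proof of \cite[Th.~2]{HMR} forms its constants from one window length for all $t$. The difference matters.

\begin{proposition}\label{window}
Let $\sigma_0$ be any positive function with $\sigma_0(t)\to+\infty$. The system
\[
\dot x_1=u,\qquad\dot x_2=e^{-t^2}x_1
\]
is NUCC with window $\sigma_0$ and satisfies \eqref{growth}, for arbitrary nonnegative exponents. No gain has a bound $(\varepsilon,\lambda)$ with $\lambda>0$.
\end{proposition}

\begin{proof}
The coefficients are bounded, which gives \eqref{growth}. The two components of $\Phi_A(t,r)B=(1,-\int_t^re^{-y^2}dy)^T$ are linearly independent functions of $r$ on every interval. Hence, for fixed $\tau>0$, both gramians on $[t,t+\tau]$ are positive definite and continuous in $t$. The set $\{t:\sigma_0(t)\leq\tau\}$ is bounded, so their eigenvalues have positive lower and upper bounds on it. Thus Definition \ref{nucc} holds with zero exponents, and therefore with any larger ones.

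If \eqref{bound} held with $\lambda>0$, the solution with $x(s)=\ee_2$ would tend to zero, and
\[
1\leq\int_s^{+\infty}e^{-t^2}|x_1(t)|\,dt\leq M\lambda^{-1}e^{\varepsilon s-s^2}.
\]
This is false for large $s$.
\end{proof}

So \cite[Th.~2]{HMR} needs a restriction on the window. We work with bounded windows, which can be replaced by their supremum.

\section{The optimal cost in a nonuniform framework}

\subsection{Systems with a fixed window: definition and consequences}

\begin{definition}
Let $\sigma>0$, $\mu_0,\mu_1\geq0$ and $\eta\in[0,+\infty]$. The class $\CC=\CC(n,\sigma,\mu_0,\mu_1,\eta)$ consists of the NUCC systems of dimension $n$, with any number of inputs, that satisfy \eqref{gram} with $\sigma_0\equiv\sigma$ and, if $\eta<+\infty$, also \eqref{growth}. The numbers $\mu,\nu,\theta$ are given by \eqref{theta}.
\end{definition}

We start with a standard dissipation inequality. It is written for the inverse of the Lyapunov matrix because it is convex in that variable, a familiar device in control design \cite{BEFB}.

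\begin{lemma}\label{diss}
Let $\ell\in\R$, let $w\colon[0,+\infty)\to(0,1]$ be continuous, and let $P(t)>0$ be locally absolutely continuous with
\begin{equation}\label{lmi}
\dot P\geq AP+PA^T+2\ell P+P^2-wBB^T.
\end{equation}
Put $F=wB^TP^{-1}$ and $H(t)=x^T(t)P^{-1}(t)x(t)$, where $x$ is a closed--loop solution. Then, for $t\geq s$,
\begin{equation}\label{dissineq}
e^{2\ell(t-s)}H(t)+\int_s^te^{2\ell(r-s)}\big(|x|^2+|Fx|^2\big)\,dr\leq H(s).
\end{equation}
Moreover, the average of two pairs $(P,w)$ satisfying \eqref{lmi} also satisfies it.
\end{lemma}

\begin{proof}
With $y=P^{-1}x$ we have
\[
\dot H=2y^TAPy-2w|B^Ty|^2-y^T\dot Py\leq-2\ell H-|x|^2-w|B^Ty|^2.
\]
Since $|Fx|^2=w^2|B^Ty|^2\leq w|B^Ty|^2$, integration gives \eqref{dissineq}. The last statement follows from $\frac12(P_1^2+P_2^2)-\frac14(P_1+P_2)^2=\frac14(P_1-P_2)^2\geq0$.
\end{proof}

A solution of \eqref{lmi} is obtained by rescaling Cheng's weighted gramian \cite{Cheng}.

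\begin{lemma}\label{cheng}
For each system in $\CC$ and each $\LL>0$, there is a pair $(P_0,w_0)$ as in Lemma \ref{diss}, with $\ell=\LL$, such that
\[
ce^{-2\mu t}I\leq P_0(t)\leq I\qquad\text{and}\qquad S(t)\leq P_0^{-1}(t).
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\LL+\mu_1+\frac12$, $w_0(t)=e^{-2\mu_1t}/\max\{1,\alpha_1(\sigma)\}$ and
\[
P_0(t)=w_0(t)\int_t^{t+\sigma}e^{-2\Lambda(r-t)}\Phi_A(t,r)B(r)B^T(r)\Phi_A^T(t,r)\,dr.
\]
The bounds for $P_0$ follow from \eqref{gram}. We differentiate and drop the nonnegative term that comes from the upper limit of integration:
\[
\dot P_0\geq AP_0+P_0A^T+(2\LL+1)P_0-w_0BB^T.
\]
As $P_0\geq P_0^2$, we obtain \eqref{lmi}. By \eqref{dissineq}, the corresponding feedback has cost at most $\xi^TP_0^{-1}(s)\xi$ from $(s,\xi)$. Hence $S\leq P_0^{-1}$.
\end{proof}

\begin{lemma}\label{Sbounds}
For each system in $\CC$ and each $\LL>0$,
\begin{equation}\label{S}
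ce^{-2\theta t}I\leq S(t)\leq Ce^{2\mu t}I\quad\text{for all }t\geq0.
\end{equation}
\end{lemma}

\begin{proof}
The upper bound is contained in Lemma \ref{cheng}. For the lower bound, let $h>0$ and $x(t)=\xi$. For any input and any $r\in[t,t+h]$,
\[
\xi=\Phi_A(t,r)x(r)-\int_t^r\Phi_A(t,y)B(y)u(y)\,dy.
\]
The squared norm of the integral is at most $\|W(t,t+h)\|\int_t^{t+h}|u|^2$. We square, average over $r$ and take the infimum over $u$:
\begin{equation}\label{local}
|\xi|^2\leq2\Big(h^{-1}\max_{t\leq r\leq t+h}\|\Phi_A(t,r)\|^2+\|W(t,t+h)\|\Big)V(t,\xi).
\end{equation}

Now take $h=\sigma$. For $r\in[t,t+\sigma]$ we have
\[
\Phi_A(t,r)W(r,r+\sigma)\Phi_A^T(t,r)\leq W(t,t+2\sigma),
\]
so \eqref{gram} gives $\|\Phi_A(t,r)\|\leq Ce^{\mu t}$. If $\eta$ is finite, \eqref{growth} also gives $\|\Phi_A(t,r)\|\leq Ce^{\eta t}$. The parenthesis in \eqref{local} is therefore at most $C(e^{2\nu t}+e^{2\mu_1t})$, and \eqref{S} follows.
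\end{proof}

\subsection{An example of an extremal system}\label{example}
In the following system, a short pulse offers the last cheap opportunity to remove the second coordinate. Using the pulse makes the third coordinate very large, but for too short a time to matter in \eqref{cost}.

Let $n=3$ and $b\in(0,1]$. Fix a sequence $\delta_k\in[0,\mu]$ having every point of $[0,\mu]$ as a subsequential limit. For $k\geq2$ put
\begin{gather*}
s_k=(\sigma+3)(k!)^2,\qquad T_k=ks_k,\qquad h_k=\tfrac1{12}\min\{\sigma,1\}e^{-2\theta s_k},\\
t_k=s_k+2h_k,\qquad\beta_k=e^{(\delta_k-\mu)s_k}\leq1.
\end{gather*}
The intervals $[s_k,T_k)$ and the components of their complement in $[0,+\infty)$ all have length greater than $\sigma$. Moreover,
\[
s_k+k+1\leq T_k,\qquad k=o(s_k),\qquad T_{k-1}=o(s_k),\qquad s_k=o(T_k).
\]

We first define a system in a variable $z\in\R^3$, with $u\in\R^3$. Outside the intervals $[s_k,T_k)$ it is $\dot z=bu$. Inside them it is
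\begin{equation}\label{z}
\begin{array}{ll}
\dot z=h_k^{-1/2}(\beta_k\ee_2+g_k\ee_3)u_2&\text{on }[s_k,s_k+h_k),\\[3pt]
\dot z=0&\text{on }[s_k+h_k,t_k),\\[3pt]
\dot z_1=e^{\mu_1t}u_1,\quad\dot z_2=e^{-\mu t}z_1,\quad\dot z_3=q(t)u_3\quad&\text{on }[t_k,T_k).
\end{array}
\end{equation}
The state of our system is
\[
x=D(t)z,\qquad D(t)=\operatorname{diag}(1,1,d(t)).
\]
Here $d$ is continuous, equals $1$ outside the intervals $[t_k-h_k,t_k+h_k]$, is affine on each half of these intervals, and $d(t_k)=d_k$. The remaining data are chosen as follows.

\medskip
\noindent Case A: $\theta\leq\mu_1$. Take $g_k=e^{\theta s_k}$ and $d_k=1$. Let $q=g_kh_k^{-1/2}$ on $[t_k,t_k+h_k)$ and $q=1$ on $[t_k+h_k,T_k)$.

\medskip
\noindent Case B: $\theta>\mu_1$, so that $\theta=\nu$. Take $g_k=1$ and $d_k=e^{\theta s_k}$. Let $q(t)=e^{-\mu_0t}$ on $[t_k,s_k+k)$ and $q=1$ on $[s_k+k,T_k)$.

\medskip
In both cases
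\begin{equation}\label{common}
g_kd_k=e^{\theta s_k},\qquad g_k\leq e^{\mu_1s_k},\qquad1\leq d(t)\leq e^{\nu t},\qquad q(t)\geq e^{-\mu_0t}.
\end{equation}
The equation for $x$ has the form \eqref{sys}, with piecewise continuous coefficients, and we call it $E_b$. It does not depend on $\LL$. For $n>3$ we append the equations $\dot x_j=bu_j$, $4\leq j\leq n$, which changes none of the arguments below.

\begin{lemma}\label{member}
The system $E_b$ belongs to $\CC$.
\end{lemma}

\begin{proof}
Let $\Phi_z$, $B_z$ and $W_z$ be the transition matrix, the input matrix and the gramian of the system for $z$. We have $\Phi_z(t,s)=I+\phi(t,s)\ee_2\ee_1^T$ with $|\phi(t,s)|\leq|t-s|$, and
\[
\Phi_A(t,s)=D(t)\Phi_z(t,s)D^{-1}(s),\qquad W(t,t+\tau)=D(t)W_z(t,t+\tau)D(t).
\]
By \eqref{common}, $\|\Phi_A(t,s)\|\leq e^{\nu t}(1+|t-s|)\leq e^{\nu s}e^{(1+\nu)|t-s|}$. This is \eqref{growth} with the finite exponent $\nu\leq\eta$, so it only remains to check \eqref{gram}.

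\smallskip
\noindent\textit{Lower bound.} As $d\geq1$ and $W(t,t+\tau)$ increases with $\tau$, it suffices to treat $W_z(t,t+\sigma)$. Since $2h_k\leq\sigma/4$, the interval $[t,t+\sigma]$ contains an interval $[r,r+\sigma/4)$ that either avoids all the $[s_k,T_k)$ or lies in one $[t_k,T_k)$.

In the first case, $W_z(r,r+\sigma/4)=\frac14\sigma b^2I$. In the second case this matrix is block diagonal. Its entry $(3,3)$ is at least $ce^{-2\mu_0r}$. Its upper block is $R\Gamma R$, where $R=\operatorname{diag}(e^{\mu_1r},e^{-\mu_0r})$ and
\[
\Gamma=\int_0^{\sigma/4}e^{2\mu_1y}\begin{pmatrix}1&-\psi(y)\\-\psi(y)&\psi^2(y)\end{pmatrix}dy,\qquad\psi(y)=\int_0^ye^{-\mu v}\,dv.
\]
The fixed matrix $\Gamma$ is positive definite because $\psi$ is not constant. So in both cases $W_z(r,r+\sigma/4)\geq ce^{-2\mu_0r}I$. Since $\|\Phi_z(r,t)\|\leq1+\sigma$, we conclude that
\[
W_z(t,t+\sigma)\geq\Phi_z(t,r)W_z(r,r+\sigma/4)\Phi_z^T(t,r)\geq ce^{-2\mu_0t}I.
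\]

\smallskip
\noindent\textit{Upper bound.} Fix $\tau$. The squared entries of $B_z$ that contain the factor $h_k^{-1/2}$ have total integral at most $\beta_k^2+2g_k^2\leq3e^{2\mu_1s_k}$. At most $\tau+2$ indices $k$ contribute on $[t,t+\tau]$, and they satisfy $s_k\leq t+\tau$. All other entries of $B_z(r)$ lie in $[0,e^{\mu_1r}]$. Hence
\[
\operatorname{tr}W_z(t,t+\tau)\leq C_\tau e^{2\mu_1t}.
\]
This is enough when $d(t)=1$.

If $d(t)>1$, we are in Case B and $s_k+h_k<t<s_k+3h_k$ for some $k$. The only diagonal entry changed by $D(t)$ is the third. When $k\geq\tau+1$, the interval $[t,t+\tau]$ starts after the pulse and ends before $s_k+k$. That entry is then at most
\[
d^2(t)\,\tau e^{-2\mu_0t}\leq\tau e^{2(\nu-\mu_0)t}\leq\tau e^{2\mu_1t}.
\]
The finitely many factors $d_k^2$ with $k<\tau+1$ are absorbed into $\alpha_1(\tau)$.
\end{proof}

Next we compare the cost of the second coordinate before and after a pulse.

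\begin{lemma}\label{two}
For every $\LL>0$, the optimal cost of $E_b$ satisfies
\begin{align}
V(s_k,\ee_2)&\leq(k+4)e^{2\LL(k+1)}\beta_k^{-2},\label{before}\\
V(t_k,\xi)&\geq ce^{2\mu s_k}\xi_2^2\quad\text{for all }\xi\in\R^n.\label{after}
\end{align}
\end{lemma}

\begin{proof}
Start from $x(s_k)=z(s_k)=\ee_2$. The input $u_2=-h_k^{-1/2}\beta_k^{-1}$ on $[s_k,s_k+h_k)$ moves $z$ along a segment to $-g_k\beta_k^{-1}\ee_3$. In Case A, the input $u_3=h_k^{-1/2}\beta_k^{-1}$ on $[t_k,t_k+h_k)$ then brings it to the origin. In Case B, we use $u_3=\beta_k^{-1}$ on $[s_k+k,s_k+k+1)$ instead. All other input values are zero, so $\int|u|^2=2\beta_k^{-2}$.

By \eqref{common} and the choice of $h_k$,
\[
\int_{s_k}^{s_k+3h_k}|x|^2\,dt\leq3h_k\big(1+e^{2\theta s_k}\beta_k^{-2}\big)\leq\beta_k^{-2}.
\]
After this interval $|x|\leq\beta_k^{-1}$, and $x$ and $u$ vanish after time $s_k+k+1$. Up to that time the weight in \eqref{cost} is at most $e^{2\LL(k+1)}$. This proves \eqref{before}.

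Now let an input have finite cost $J$ from $(t_k,\xi)$. There is $r\in[T_k-1,T_k]$ with $|x_2(r)|\leq e^{-\LL(T_k-1-t_k)}J^{1/2}$. By \eqref{z} and the Cauchy--Schwarz inequality,
\[
|\xi_2|\leq|x_2(r)|+\int_{t_k}^re^{-\mu t}|x_1(t)|\,dt\leq\Big(e^{-\LL(T_k-1-t_k)}+\frac{e^{-\mu s_k}}{\sqrt{2\LL}}\Big)J^{1/2}.
\]
Since $s_k=o(T_k)$, the parenthesis is at most $Ce^{-\mu s_k}$, and \eqref{after} follows.
\end{proof}

\section{Sharp feedback stabilization for systems with a fixed window}

\subsection{Best constants and the trade--off between cost and nonuniformity}
The first main result identifies the best values of $\theta_1$ and $\theta_2$ in \eqref{old} as $\theta$ and $\mu$.

\begin{theorem}\label{T1}
Let $\LL>0$.
\begin{itemize}
\item[i)] For every system in $\CC$, the gain $F_\LL$ has the bound $(\mu+\theta,\LL-\theta)$.
\item[ii)] Let $n\geq3$ and $b\in(0,1]$. For the system $E_b\in\CC$, every bound $(\varepsilon,\lambda)$ of $F_\LL$ satisfies
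\[
\varepsilon\geq\mu+\theta\qquad\text{and}\qquad\lambda\leq\LL-\theta+b/2.
\]
\end{itemize}
Consequently, for $n\geq3$, the gain $F_\LL$ has the bound $(\varepsilon,\lambda)$ for every system in $\CC$ if and only if $\varepsilon\geq\mu+\theta$ and $\lambda\leq\LL-\theta$.
\end{theorem}

To compare other gains with the optimal one, we use the cost of applying $F$ until time $t$ and controlling optimally afterwards.

\begin{definition}
Let $\LL>0$ and $\delta\geq0$. A gain $F$ is $\delta$--optimal if there is $C$ such that, for all closed--loop solutions and all $t\geq s\geq0$,
\begin{equation}\label{dopt}
\int_s^te^{2\LL(r-s)}\big(|x|^2+|Fx|^2\big)\,dr+e^{2\LL(t-s)}V(t,x(t))\leq Ce^{2\delta t}V(s,x(s)).
\end{equation}
\end{definition}

A gain is $0$--optimal precisely when its infinite horizon cost is within a constant factor of the optimum, for all initial data. Our lower bound needs only the following consequence of \eqref{dopt}:
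\begin{equation}\label{weak}
V(t,x(t))\leq Ce^{2\delta t}V(s,x(s))\quad\text{for all }t\geq s\geq0.
\end{equation}

\begin{theorem}\label{T2}
Let $\LL>0$.
\begin{itemize}
\item[i)] For every system in $\CC$ and every $\delta\in[0,\theta]$, there is a $\delta$--optimal gain, with $C=2$ in \eqref{dopt}, that has the bound $(\mu+\theta-\delta,\LL-\theta)$.
\item[ii)] Let $n\geq3$ and $\delta\geq0$. If a gain for $E_b$ satisfies \eqref{weak} and has a bound $(\varepsilon,\lambda)$ with $\lambda>0$, then
\[
\varepsilon\geq\mu+\max\{\theta-\delta,0\}.
\]
The inequality $\varepsilon\geq\mu$ holds even without \eqref{weak}.
\end{itemize}
Consequently, for $n\geq3$ and $\LL>\theta$, the least nonuniformity that $\delta$--optimal gains with positive decay rate can guarantee on $\CC$ is $\mu+\max\{\theta-\delta,0\}$.
\end{theorem}

Some comments are in order.

\medskip
\noindent 1.- If $\mu_0=\mu_1=\eta=m>0$, the nonuniformity given by \eqref{old} is $10m$. For $n\geq3$, the true worst case for the same gain is $3m$, and the best value over all stabilizing gains is $2m$.

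\medskip
\noindent 2.- Problem b) of \cite[Sec.~5]{HMR} asks for stabilization without \eqref{growth}. Taking $\eta=+\infty$ shows that, for a fixed window, the same gain works and has the bound $(2\mu,\LL-\mu)$. For windows that tend to infinity, the answer is negative by Proposition \ref{window}.

\medskip
\noindent 3.- The nonuniformity $\mu$ is already reached by Cheng's gain, as Lemmas \ref{diss} and \ref{cheng} show. The content of Theorem \ref{T2} is its exact price in quadratic cost. If $n\geq3$ and either $\eta\geq\mu$ or $\mu_0=0$, then staying within a constant factor of the optimal cost doubles the worst--case nonuniformity.

\medskip
\noindent 4.- Condition \eqref{weak} holds with $\delta=0$ for every gain that has $V$ as a Lyapunov function. This includes $\kappa B^TS$ for all $\kappa\geq1/2$. Since $E_b$ does not depend on $\LL$, no tuning of $\kappa$ or $\LL$ avoids the lower bound.

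\medskip
Theorem \ref{T1} also gives the best form of the spectral estimate in \cite[Cor.~2]{HMR}.

\begin{corollary}\label{spec}
For every system in $\CC$ and every $\LL>0$,
\[
\Sigma_{NU}(A-BF_\LL)\subset(-\infty,-\LL+\mu+2\theta],
\]
and the closed loop is nonuniformly exponentially stable if $\LL>\mu+2\theta$. If $n\geq3$, no smaller right endpoint is valid on all of $\CC$, and for each $\LL<\mu+2\theta$ this stability fails for some system in $\CC$.
\end{corollary}

\begin{proof}
Let $\gamma^*$ be the infimum of $\varepsilon-\lambda$ over the bounds of $F_\LL$. The closed loop shifted by $-\gamma I$ has a dichotomy with $\Pi=I$ if and only if $\gamma>\gamma^*$. By Theorem \ref{T1}, we have $\gamma^*\leq-\LL+\mu+2\theta$ on $\CC$, and $\gamma^*\geq-\LL+\mu+2\theta-b/2$ for $E_b$. As $b$ is arbitrary, it only remains to show that a finite $\gamma^*$ belongs to the spectrum.

Suppose that there is a dichotomy at $\gamma^*$. Since $\varepsilon<\lambda$ is a strict inequality, the same projectors give a dichotomy at all nearby $\gamma$. For $\gamma$ slightly above $\gamma^*$, every solution $x$ of the shifted system is bounded, so
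\[
|[I-\Pi(0)]x(0)|\leq Me^{(\varepsilon-\lambda)t}|x(t)|\to0.
\]
Hence $\Pi=I$. This is impossible for $\gamma$ slightly below $\gamma^*$.
\end{proof}

Thus the restriction on $\LL$ discussed in problem a) of \cite[Sec.~5]{HMR} can be relaxed to $\LL>\mu+2\theta$. For this gain and $n\geq3$, the threshold cannot be lowered.

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}
We prove the two upper bounds first.

\medskip
\noindent\textit{Step 1: The Riccati gain.} By \eqref{ric}, along the closed loop with gain $\kappa B^TS$,
\begin{equation}\label{lyap}
\frac{d}{dt}V(t,x)=-2\LL V(t,x)-|x|^2-(2\kappa-1)|B^TSx|^2.
\end{equation}
For $\kappa\geq1/2$ this gives $V(t,x(t))\leq e^{-2\LL(t-s)}V(s,x(s))$. By \eqref{S},
\[
|x(t)|\leq Ce^{\theta t+\mu s-\LL(t-s)}|x(s)|=Ce^{(\mu+\theta)s}e^{-(\LL-\theta)(t-s)}|x(s)|.
\]
This proves Theorem \ref{T1} i).

\medskip
\noindent\textit{Step 2: The $\delta$--optimal gains.} Let $0\leq\delta\leq\theta$ and $\ell=\LL-\delta$. By \eqref{ric}, the matrix $P_1=e^{-2\delta t}S^{-1}$ satisfies
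\[
\dot P_1=AP_1+P_1A^T+2\ell P_1+e^{2\delta t}P_1^2-e^{-2\delta t}BB^T.
\]
So $(P_1,e^{-2\delta t})$ satisfies \eqref{lmi}. The pair $(P_0,w_0)$ of Lemma \ref{cheng} does too, because $\ell\leq\LL$. Therefore Lemma \ref{diss} applies to
\[
P=\tfrac12(P_0+P_1),\qquad w=\tfrac12(w_0+e^{-2\delta t}),\qquad F=wB^TP^{-1}.
\]
As $0<P_0\leq S^{-1}$, we have $S\leq P^{-1}\leq2e^{2\delta t}S$. By \eqref{dissineq}, the left side of \eqref{dopt} is at most
\[
e^{2\delta(t-s)}H(s)\leq2e^{2\delta t}V(s,x(s)).
\]
Moreover, Lemmas \ref{cheng} and \ref{Sbounds} give $ce^{-2\mu t}I\leq P(t)\leq Ce^{2(\theta-\delta)t}I$. Using \eqref{dissineq} again,
\[
|x(t)|\leq Ce^{(\theta-\delta)t+\mu s-\ell(t-s)}|x(s)|=Ce^{(\mu+\theta-\delta)s}e^{-(\LL-\theta)(t-s)}|x(s)|.
\]
This proves Theorem \ref{T2} i).

\medskip
\noindent\textit{Step 3: The overshoot forced by the cost.} From now on the system is $E_b$. Let $F$ satisfy \eqref{weak} with $0\leq\delta<\mu$. Choose $\delta'\in(\delta,\mu]$ and restrict $k$ to a subsequence along which $\delta_k\to\delta'$.

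Let $x^k$ be the closed--loop solution with $x^k(s_k)=\ee_2$. On $[s_k,t_k]$, the variable $z$ can move only in the direction $\beta_k\ee_2+g_k\ee_3$. Whatever the input is, it follows that
\begin{equation}\label{line}
x_3^k(t_k)=\frac{g_kd_k}{\beta_k}\big(x_2^k(t_k)-1\big)=e^{(\mu+\theta-\delta_k)s_k}\big(x_2^k(t_k)-1\big).
\end{equation}
On the other hand, \eqref{after}, \eqref{weak} and \eqref{before} give
\[
|x_2^k(t_k)|^2\leq Ce^{-2\mu s_k}e^{2\delta t_k}V(s_k,\ee_2)\leq C(k+4)e^{2\LL k}e^{2(\delta-\delta_k)s_k}.
\]
The right side tends to zero because $k=o(s_k)$ and $\delta'>\delta$. By \eqref{line},
\begin{equation}\label{peak}
|x^k(t_k)|\geq e^{(\mu+\theta-\delta')s_k+o(s_k)}.
\end{equation}
Since $t_k-s_k\leq1$, every bound $(\varepsilon,\lambda)$ of $F$ satisfies $\varepsilon\geq\mu+\theta-\delta'$, whatever the sign of $\lambda$. Letting $\delta'\downarrow\delta$, we obtain $\varepsilon\geq\mu+\theta-\delta$.

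By \eqref{lyap}, the gain $F_\LL$ satisfies \eqref{weak} with $\delta=0$. This proves the first inequality of Theorem \ref{T1} ii) when $\mu>0$. When $\mu=0$, we have $\theta=0$ and that inequality is trivial.

\medskip
\noindent\textit{Step 4: The overshoot forced by the system.} Let any gain have a bound $(\varepsilon,\lambda)$ with $\lambda>0$. By \eqref{z}, the solution with $x(t_k)=\ee_2$ satisfies
\[
1\leq|x_2(T_k)|+\int_{t_k}^{T_k}e^{-\mu t}|x_1(t)|\,dt\leq Me^{\varepsilon t_k-\lambda(T_k-t_k)}+M\lambda^{-1}e^{(\varepsilon-\mu)t_k}.
\]
The first term on the right tends to zero, so $\varepsilon\geq\mu$. If $\delta<\theta$, then $\delta<\mu$ and Step 3 applies as well. This proves Theorem \ref{T2} ii).

\medskip
\noindent\textit{Step 5: The decay rate and end of proof.} Let $F=F_\LL$ have the bound $(\varepsilon,\lambda)$. On $[T_{k-1},s_k]$, the closed loop and the Riccati equation are
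\[
\dot x=-\tfrac12b^2Sx,\qquad\dot S=b^2S^2-2\LL S-I.
\]
The scalar equation $\dot\rho=b^2\rho^2-2\LL\rho-1$ has the positive equilibrium
\[
\rho_*=b^{-2}\big(\LL+\sqrt{\LL^2+b^2}\big)\geq1/b.
\]
Its solution with $\rho(s_k)=\rho_*+\|S(s_k)\|$ exists for all $t\leq s_k$ and stays above $\rho_*$. By uniqueness, on $[T_{k-1},s_k]$ the matrix $S(t)$ is diagonal in an orthonormal eigenbasis of $S(s_k)$, and its eigenvalues solve the same scalar equation. Hence $\|S(t)\|\leq\rho(t)$ there. From $b^2\rho=\dot\rho/\rho+2\LL+1/\rho$ and \eqref{S} we get
\[
\int_{T_{k-1}}^{s_k}b^2\|S(t)\|\,dt\leq\ln\frac{\rho(s_k)}{\rho_*}+(2\LL+b)s_k\leq C+(2\mu+2\LL+b)s_k.
\]
The solution $x^k$ with $x^k(s_k)=\ee_2$, continued backwards, therefore satisfies
\begin{equation}\label{back}
|x^k(T_{k-1})|\leq Ce^{(\mu+\LL+b/2)s_k}.
\end{equation}

Suppose that $\mu>0$, and apply \eqref{bound} between the times $T_{k-1}=o(s_k)$ and $t_k$. Using \eqref{peak} with $\delta=0$, together with \eqref{back}, we find
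\[
\mu+\theta-\delta'\leq-\lambda+\mu+\LL+b/2\quad\text{for every }\delta'\in(0,\mu].
\]
Hence $\lambda\leq\LL-\theta+b/2$. If $\mu=0$, then $\theta=0$, and the same conclusion follows from \eqref{bound} between $T_{k-1}$ and $s_k$, since $|x^k(s_k)|=1$. This proves Theorem \ref{T1} ii), and letting $b\to0$ gives the last statement of that theorem. \qed

\subsection{Systems with pointwise bounds on the coefficients}
The gramian inequalities bound $B$ only in the mean, and $E_b$ uses this freedom. Under pointwise bounds the trade--off persists, with a smaller exponent.

\begin{corollary}\label{tame}
Let $\CC'$ consist of the systems in $\CC(n,\sigma,\mu_0,\mu_1,0)$ for which $A(t)$ and $e^{-\mu_1t}B(t)$ are bounded. Theorems \ref{T1} and \ref{T2} and Corollary \ref{spec} hold with $\CC$ replaced by $\CC'$ and $\theta$ replaced by $\mu_1/2$, also in the construction of $E_b$.
\end{corollary}

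\begin{proof}
Take $h=e^{-\mu_1t}$ in \eqref{local}. Both terms in the parenthesis are at most $Ce^{\mu_1t}$, so \eqref{S} holds with $\theta=\mu_1/2$.

With this value of $\theta$, the system $E_b$ falls under Case A. Its matrix $A$ is bounded, and the heights of its pulses are at most $g_kh_k^{-1/2}=Ce^{\mu_1s_k}$. The relations \eqref{common} still hold, so the proofs of Lemmas \ref{member} and \ref{two} apply and $E_b\in\CC'$. The remaining proofs use only these facts and $\theta\leq\mu$.
\end{proof}

\begin{remark}
In Case B, the function $\alpha_1$ of $E_b$ grows faster than any exponential, as Definition \ref{nucc} allows. This can be avoided if the example may depend on $\LL$. On $[t_k,T_k)$, replace the third equation by $\dot z_3=-(\LL+1)z_3+e^{-\mu_0t}u_3$. The estimates for $\Phi_z(t,s)$ acquire a factor $e^{(\LL+1)|t-s|}$. The exceptional indices in Lemma \ref{member} are now those with $T_k<s_k+\tau+1$. They satisfy $d_k\leq e^{\theta(\tau+1)}$, so $\alpha_1$ is exponentially bounded. In Lemma \ref{two}, we let $z_3$ decay freely until $T_k$ and then steer it to zero in unit time. This gives $V(s_k,\ee_2)\leq C\beta_k^{-2}$, and Steps 3--5 are unchanged.
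\end{remark}

\section{Conclusions and comments}
For a fixed window and $n\geq3$, the nonuniformity obtained in \cite{HMR} splits into three parts. In the worst case, the part $\mu$ is imposed by the system. The part $\theta$ is imposed by the quadratic cost, and lowering it by $\delta$ costs a factor of order $e^{2\delta t}$. The rest can be removed without changing the feedback. When $A$ and $B$ are bounded, one can take $\mu_1=\eta=0$. Then $\theta=0$, and the Riccati gain already has the best worst--case nonuniformity.

\medskip
Three questions are not settled here.

\medskip
\noindent a) The upper bounds hold in every dimension, but the extremal system uses three coordinates. We have not determined the best constants for $n\leq2$.

\medskip
\noindent b) The system $E_b$ has $n$ inputs. We do not know whether the same lower bounds hold with a single input.

\medskip
\noindent c) Corollary \ref{spec} does not decide whether every closed loop is nonuniformly exponentially stable at the critical shift $\LL=\mu+2\theta$.

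\end{document}
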